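\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{conj}[thm]{Conjecture}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{cla}[thm]{Claim}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\I{\mathcal{I}}
\def\F{\mathcal{F}}
\def\K{\mathcal{K}}
\def\eps{\varepsilon}
\def\wh{\widehat}
\def\dv{\operatorname{div}}

\title[The Madiman-Wang deficit]{The deficit in the Madiman-Wang conjecture on the R\'enyi entropy of a sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Madiman and Wang conjectured that generalized Gaussians minimize the $p$-R\'enyi entropy of a sum of independent random vectors in $\R^d$ with prescribed entropies. Jaye, Livshyts, Paouris and Pivovarov disproved this for two identically distributed summands with $d=1$ and $p=2$. We show that it fails for every $d$, every finite $p>d/(d+2)$ other than $1$, every number $n\geq2$ of summands and all finite values of their entropies. For $1<p<\infty$ we determine the size of the failure up to factors depending only on $d$ and $p$. If moreover each summand has a small share of the total entropy power, we find its exact asymptotics and the first order shape of the radially decreasing minimizers.
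\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a random vector in $\R^d$ with density $f$. Its R\'enyi entropy and entropy power of order $p\neq1$ are
$$h_p(X)=\frac1{1-p}\log\int_{\R^d}f^p,\qquad N_p(X)=e^{2h_p(X)/d}.$$
The order $p=1$ corresponds to the Shannon entropy. In that case the entropy power inequality says that, among independent vectors with given entropies, Gaussians give the sum of least entropy. It is natural to ask what takes the place of the Gaussian for other orders.

For $p>1$, lower bounds for $N_p(X_1+\dots+X_n)$ in terms of the $N_p(X_j)$ were proved by Bobkov and Chistyakov \cite{BC}, Ram and Sason \cite{RS}, Bobkov and Marsiglietti \cite{BM1} and Li \cite{Li}. Wu and Li \cite{WL} recently showed that the constants of \cite{RS,Li} become sharp as $d\to\infty$, and are not attained in any fixed dimension. Here the dimension will be fixed.

The candidate proposed for a fixed dimension is the \emph{generalized Gaussian}, that is, the probability density
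$$G(x)=\begin{cases}\alpha(1-|x|^2)_+^{1/(p-1)},& 1<p<\infty,\\ \alpha(1+|x|^2)^{1/(p-1)},& \frac d{d+2}<p<1.\end{cases}$$
It maximizes $h_p$ for a given second moment \cite{CHV,LYZ}. For $p=1$ one takes a Gaussian, and for $p=\infty$ the uniform density on a ball. Throughout, $Z_1,Z_2,\dots$ are independent with density $G$.

\begin{conj}[{\cite[Conjecture IV.3]{WM}}]\label{conj}
Let $p>d/(d+2)$. If $X_1,\dots,X_n$ are independent and $h_p(X_j)=h_p(a_jZ_j)$ with $a_j>0$, then
$$h_p(X_1+\dots+X_n)\geq h_p(a_1Z_1+\dots+a_nZ_n).$$
\end{conj}

This is true for $p=1$, and for $p=\infty$ by the extension of Rogozin's inequality in \cite{JL,MMX}. Jaye, Livshyts, Paouris and Pivovarov \cite{JLPP} showed that it is false when $d=1$, $p=2$, $n=2$ and $a_1=a_2$, by computing the sixth derivative of the piecewise polynomial $G*G*G$. We know of no other case that has been disproved. They also suggested, on numerical grounds, that the true minimizer is a small perturbation of $G$.

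To measure the failure, call $\lambda=(\lambda_1,\dots,\lambda_n)$ a \emph{weight vector} if $n\geq2$, $\lambda_1\geq\dots\geq\lambda_n>0$ and $\sum\lambda_j=1$. Define the \emph{deficit}
$$\delta(\lambda)=h_p\Bigl(\sum_j\sqrt{\lambda_j}Z_j\Bigr)-\inf h_p\Bigl(\sum_j\sqrt{\lambda_j}X_j\Bigr),$$
where the infimum is over independent $X_j$ with $h_p(X_j)=h_p(Z_j)$. Thus $\lambda_j$ is the share of the $j$-th summand in the total entropy power, and by scaling the conjecture says that $\delta\equiv0$. Let $\delta_n$ be the same quantity when $\lambda_j=1/n$ and the $X_j$ are required to be identically distributed. The result of \cite{JLPP} is that $\delta_2>0$ for $d=1$, $p=2$.

In this paper we settle all remaining cases of the conjecture. For every $d$ and every finite $p>d/(d+2)$ with $p\neq1$, we prove that $\delta(\lambda)>0$ for \emph{every} weight vector and $\delta_n>0$ for \emph{every} $n\geq2$ (Theorem \ref{fails}). For $1<p<\infty$ we find the order of the deficit (Theorem \ref{order}):
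$$c\,(1-\lambda_1)\sum_j\lambda_j^3\leq\delta(\lambda)\leq C\,(1-\lambda_1)\sum_j\lambda_j^3,$$
where $c,C>0$ depend only on $d$ and $p$. In the same range of $p$ we obtain the asymptotics (Theorem \ref{small})
$$\delta(\lambda)=(K+O(\lambda_1))\sum_j\lambda_j^3\quad(\lambda_1\to0),\qquad \delta_n=\frac K{n^2}+O(n^{-3}),$$
where
\begin{equation}\label{Kdef}
K=\frac{d(d+2)\,\ell}{16p\,(\ell+1)^2(\ell+2)},\qquad \ell=\frac d2+\frac p{p-1}.
\end{equation}
Theorem \ref{small} also shows that for small $\lambda_1$ the radially decreasing minimizers are indeed small perturbations of $G$, and it identifies the perturbation.

Sections \ref{constrained} and \ref{variation} adapt the variational framework of \cite{JLPP} to unequal summands. In Section \ref{MW} we show that $G$ never solves the Euler-Lagrange equations. For $p>1$ we do this by testing them against the generator of dilations, which produces an integral of definite sign. Section \ref{smallsec} treats small weights, Section \ref{ordersec} treats the remaining ones, and Section \ref{remarks} contains some remarks.

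\section{The constrained maximization problem}\label{constrained}

We assume $1<p<\infty$, except in Theorem \ref{fails} and the last part of its proof. The constants $c,C>0$ and those implicit in $O(\cdot)$ depend only on $d$ and $p$, except in Section \ref{MW}, where they may depend on all the data. Put
$$m=\frac1{p-1},\qquad k=\frac d2,\qquad\text{so that }\ell=k+m+1 .$$
Under $G$, the variable $|x|^2$ has the Beta$(k,m+1)$ distribution, with mean $k/\ell$. We write $\wh f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$ and $D_sf(x)=s^{-d/2}f(x/\sqrt s)$, and we let $U_r$ be the uniform density on $\{|x|<r\}$. ``Decreasing'' is meant in the weak sense. Convolutions of non-negative radially decreasing functions are radially decreasing.

Let $M=\int G^p$. Let $\F$ be the set of probability densities with $\int f^p=M$, and $\K$ the convex set of those with $\int f^p\leq M$. For a weight vector $\lambda$ set
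$$\I(f_1,\dots,f_n)=\int_{\R^d}(D_{\lambda_1}f_1*\dots*D_{\lambda_n}f_n)^p,\qquad\Lambda=\sup_{\F^n}\I .$$
Then
\begin{equation}\label{deltaI}
\delta(\lambda)=m\log\frac{\Lambda}{\I(G,\dots,G)} .
\end{equation}
In the \emph{diagonal problem} we take $\lambda_j=1/n$ and impose $f_1=\dots=f_n$. The right hand side of (\ref{deltaI}) is then $\delta_n$.

\begin{lem}\label{exist}
In both problems, the supremum of $\I$ is unchanged when $\F$ is replaced by $\K$. Over $\K$ it is attained by radially decreasing functions.
\end{lem}

\begin{proof}
Let $f\in\K$ and $0<\eps<1$. The norm $\|(1-\eps)f+\eps U_r\|_p$ is continuous in $r$, tends to $\infty$ as $r\to0$, and is less than $M^{1/p}$ for large $r$. So some element of $\F$ dominates $(1-\eps)f$. This gives the first assertion.

For the second we follow \cite[Proposition 2.2]{JLPP}. Symmetric decreasing rearrangement of the factors does not decrease the $L^p$ norm of a convolution \cite[Main Theorem]{WM}, so there is a radially decreasing maximizing sequence. Its members are bounded by $C\min(|x|^{-d/p},|x|^{-d})$, which lies in $L^q$ for $1<q<p$. By Helly's theorem and dominated convergence, a subsequence converges a.e.\ and in each such $L^q$, to $(f_1,\dots,f_n)$ say. Young's inequality with $q=np/(np-p+1)$ gives $\I(f_1,\dots,f_n)=\Lambda$.

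By Fatou's lemma, $\int f_j^p\leq M$ and $\theta_j=\int f_j\in(0,1]$. Choose $s$ with $s^{-d(p-1)/(2p)}=\prod_i\theta_i$. Then the functions $\theta_j^{-1}D_sf_j$ lie in $\K$ and give the same value of $\I$.
\end{proof}

\begin{lem}\label{crude}
We have $\I(G,\dots,G)\geq M$ and $\delta(\lambda)\leq\frac d2\log(1/\lambda_1)$.
\end{lem}

\begin{proof}
The density $S$ of $\sum\sqrt{\lambda_j}Z_j$ has the same second moment as $G$. Hence $\int SG^{p-1}\geq\alpha^{p-1}\int(1-|x|^2)S=M$, and H\"older's inequality gives $\int S^p\geq M$. By Young's inequality, $\Lambda\leq\lambda_1^{-d(p-1)/2}M$. Now use (\ref{deltaI}).
\end{proof}

\section{The first variation}\label{variation}

Given even $Q_1,\dots,Q_n\in\K$, let $S$ be the convolution of all the $D_{\lambda_i}Q_i$, let $T_j$ be the convolution of those with $i\neq j$, and put
$$w_j=T_j*S^{p-1}.$$
Since $T_j\in L^p$ and $S^{p-1}\in L^{p/(p-1)}$, the function $w_j$ is continuous and tends to zero at infinity.

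\begin{prop}\label{ELprop}
Suppose that $Q_j$ maximizes $\|D_{\lambda_j}f*T_j\|_p$ over $f\in\K$, or that $Q_1=\dots=Q_n$ is a maximizer of the diagonal problem over $\K$. Then there are $a_j\in\R$ and $b_j\geq0$ such that, almost everywhere,
\begin{equation}\label{EL}
w_j(\sqrt{\lambda_j}\,x)\leq a_j+b_jQ_j(x)^{p-1},\quad\text{with equality on }\{Q_j>0\}.
\end{equation}
If $b_j>0$, then $Q_j\in\F$.
\end{prop}

\begin{proof}
Let $W(x)=w_j(\sqrt{\lambda_j}x)$ and $f\in\K$. The derivative of $\I$ along $Q_j+s(f-Q_j)$ at $s=0^+$ is $p\int(f-Q_j)W$. In the diagonal problem it is $n$ times this. So $Q_j$ maximizes the linear functional $\int fW$ over $\K$.

The convex constraint $\int f^p\leq M$ is strictly feasible. By the Lagrange multiplier theorem for convex problems, there is $b_j\geq0$ with $b_j(\int Q_j^p-M)=0$ such that $Q_j$ maximizes $\int fW-\frac{b_j}p\int f^p$ among all densities $f\in L^p$. Differentiating along segments again, we get
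$$\int f\,(W-b_jQ_j^{p-1})\leq a_j:=\int Q_j\,(W-b_jQ_j^{p-1})$$
for all such $f$. This is (\ref{EL}).
\end{proof}

Under the first hypothesis, the proof applies to any even density $T_j\in L^p$, with $S=D_{\lambda_j}Q_j*T_j$.

\section{On the Madiman-Wang conjecture}\label{MW}

\begin{thm}\label{fails}
Let $d\geq1$ and $\frac d{d+2}<p<\infty$, $p\neq1$. Then $\delta(\lambda)>0$ for every weight vector $\lambda$, and $\delta_n>0$ for every $n\geq2$.
\end{thm}

For $p>1$ this will follow from the next proposition. We allow infinitely many summands, as this is needed in Section \ref{ordersec}.

\begin{prop}\label{key}
Let $1<p<\infty$, and let $\lambda_1,\lambda_2,\dots$ be a finite or infinite sequence of at least two positive numbers with sum $1$. Let $S$ and $T_j$ be the densities of $\sum_i\sqrt{\lambda_i}Z_i$ and $\sum_{i\neq j}\sqrt{\lambda_i}Z_i$. Then for some $j$ the function $w_j=T_j*S^{p-1}$ is not of the form $a+b|x|^2$ on the ball $\{|x|^2<\lambda_j\}$.
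\end{prop}

\begin{proof}
Put $G_j=D_{\lambda_j}G$. These functions are continuous, compactly supported and in $W^{1,1}$. We have $S=G_1*G_2*\mu$, where the probability measure $\mu$ has Gaussian tails by Hoeffding's inequality. Hence
\begin{equation}\label{reg}
T_j\in W^{1,1},\qquad S\in C^1\cap W^{2,1},\qquad S+|\nabla S|\leq Ce^{-c|x|^2}.
\end{equation}
Write
$$\phi(x)=S(x)^{p-1}=\Phi(|x|^2),\qquad S(x)=\Sigma(|x|^2),$$
so that $\Sigma=\Phi^m$ and both profiles are decreasing. Let $\{S>0\}=\{|x|^2<t_*\}$, where $t_*\leq\infty$. On this set $\phi\in C^1\cap W^{2,1}_{\rm loc}$. In particular $\Phi'$ is locally absolutely continuous on $(0,t_*)$.

\begin{cla}\label{convex}
If $p<2$, then $\Phi$ is convex on $(0,\infty)$ and is not affine on $(0,t_*)$.
\end{cla}

\begin{proof}
We use the fact, underlying Kingman's convolution \cite{Ki}, that scale mixtures of $G$ are closed under convolution. Indeed $\wh G(\xi)=\omega(|\xi|)$, where $\omega(r)$ is a multiple of the Bessel function $r^{1-\ell}J_{\ell-1}(r)$. Gegenbauer's product formula \cite[\S11.41]{Wa} reads
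$$\omega(ar)\,\omega(br)=c_\ell\int_0^\pi\omega\bigl(r\sqrt{a^2+b^2-2ab\cos\vartheta}\bigr)\sin^{2\ell-2}\vartheta\,d\vartheta,\qquad c_\ell>0 .$$
So each partial sum of $\sum\sqrt{\lambda_i}Z_i$ has the law of $RZ_1$, with $R\geq0$ independent of $Z_1$ and $\E R^2\leq1$. By tightness the same holds for the whole sum, and $R>0$ a.s.\ because the sum has a density. Thus, for $t>0$,
$$\Phi(t)=\Bigl(\alpha\,\E\bigl[R^{-d-2m}(R^2-t)_+^m\bigr]\Bigr)^{1/m}.$$
Each $(R^2-t)_+$ is convex in $t$, and $m>1$. By Minkowski's inequality, $\Phi$ is convex.

If $\Phi$ were affine on $(0,t_*)$, then $S$ would be a dilate of $G$, and so $S=G$ by comparing second moments. But a coordinate of $Z_1$ has fourth cumulant $\frac3{4\ell(\ell+1)}-\frac3{4\ell^2}\neq0$, and passing to the sum multiplies this number by $\sum\lambda_j^2<1$.
\end{proof}

\begin{cla}
For every $p>1$, the distribution $\Delta\phi$ is a finite measure on $\R^d$.
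\end{cla}

\begin{proof}
If $p\geq2$, then $\Delta(S+\eps)^{p-1}\geq(p-1)(S+\eps)^{p-2}\Delta S$. Letting $\eps\to0$ gives $\Delta\phi\geq-C|\Delta S|$. If $p<2$, then $\Delta\phi$ is integrable near the origin, and away from the origin Claim \ref{convex} gives
$$\Delta\phi\geq2d\,\Phi'(|x|^2)\geq-4d\,|x|^{-2}\Phi(|x|^2/2).$$
In both cases $\Delta\phi+g$ is a non-negative measure for some $g\in L^1$. Test it against smooth cutoffs $\chi(x/r)$ and let $r\to\infty$. Since $\phi\in L^1$, its mass is finite.
\end{proof}

Suppose now that the proposition is false. Then for every $j$ the function $\Delta w_j=T_j*\Delta\phi\in W^{1,1}$ is constant on $\{G_j>0\}$. As $\nabla T_j$ is odd, Fubini's theorem gives
$$0=\int G_j\;x\cdot\nabla\Delta w_j\,dx=-\int\dv\bigl((xG_j)*T_j\bigr)\,d(\Delta\phi).$$
We sum over $j$. The rule $x(f*g)=(xf)*g+f*(xg)$ shows that
$$\sum_j\dv\bigl((xG_j)*T_j\bigr)=\dv(xS).$$
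For an infinite sequence the convergence is uniform: after $N\geq2$ terms the error is at most $\|\nabla(G_1*G_2)\|_\infty\E|\sum_{i>N}\sqrt{\lambda_i}Z_i|$. Since $S\geq0$ is $C^1$, the function $\dv(xS)$ vanishes where $S$ does. Therefore
\begin{equation}\label{virial}
\int_{\{S>0\}}\dv(xS)\,\Delta\phi\,dx=0.
\end{equation}

In the variable $t=|x|^2$, the integrand of (\ref{virial}) becomes a positive multiple of
$$t^{k-1}(k\Sigma+t\Sigma')(k\Phi'+t\Phi'')=k\,(t^k\Sigma\Phi')'+t^{k+1}\Sigma'\Phi''.$$
The quantity $|t^k\Sigma\Phi'|=\frac{p-1}2|x|^{d-1}\phi\,|\nabla S|$ tends to zero at both ends of $(0,t_*)$, by (\ref{reg}) and because $\nabla S(0)=0$. So, as an improper integral,
\begin{equation}\label{zero}
\int_0^{t_*}t^{k+1}\Sigma'\Phi''\,dt=0 .
\end{equation}

If $p<2$, Claim \ref{convex} shows that $\Sigma'<0$ on $(0,t_*)$, and that $\Phi''\geq0$ does not vanish almost everywhere there. This contradicts (\ref{zero}).

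If $p\geq2$, write $\Sigma'\Phi''=\frac m2\Phi^{m-1}\bigl((\Phi')^2\bigr)'$ and integrate by parts. The boundary term is $\frac{p-1}8|x|^dS^{p-2}|\nabla S|^2$, which tends to zero at both ends. So (\ref{zero}) becomes
$$\int_0^{t_*}\bigl(t^{k+1}\Phi^{m-1}\bigr)'\,(\Phi')^2\,dt=0 .$$
As $m\leq1$ and $\Phi$ is decreasing, the first factor is strictly positive. Since $\Phi$ is not constant, this is again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fails}]
Suppose that $\delta(\lambda)=0$ or $\delta_n=0$. If $p>1$, then by Lemma \ref{exist} the tuple $(G,\dots,G)$ is a maximizer over $\K$. So (\ref{EL}) holds for every $j$ with $Q_j=G$, contrary to Proposition \ref{key}.

Let $\frac d{d+2}<p<1$, and define $S$, $T_1$, $\phi=S^{p-1}$ and $w_1=T_1*\phi$ as before. Now $G$ has a finite second moment. Also $S\geq cG$, because $D_{\lambda_1}G(x-y)\geq cG(x)$ for $|y|\leq1$. Hence $\phi\leq C(1+|x|^2)$, and both $w_1$ and $\int S^p$ are finite.

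Take $\psi,\chi\in C_c^\infty$ with integral zero, such that $\int|x|^2\psi=0$ and $\int|x|^2\chi\neq0$. By the implicit function theorem, for small $|s|$ there are densities $f_s=G+s\psi+O(s^2)\chi$ with $\int f_s^p=\int G^p$. Use $f_s$ for the first summand, or for all summands in the diagonal problem. Since $|\psi|+|\chi|\leq CG$, we may differentiate $\I$ under the integral sign, and extremality gives $\int\psi(x)w_1(\sqrt{\lambda_1}x)\,dx=0$. As $\psi$ was arbitrary, $w_1=a+b|x|^2$ on all of $\R^d$. Hence $T_1*g=0$, where $g=\phi-a'-b|x|^2$ for a suitable $a'$.

The formula $(1+|x|^2)^{-q}=c_q\int_0^\infty u^{q-1}e^{-u(1+|x|^2)}du$ shows that $\wh G(\xi)=\E e^{-V|\xi|^2}$ for a non-constant random variable $V>0$. So $\wh{T_1}$ is positive, and smooth away from $0$. As in Wiener's Tauberian theorem, every function $\zeta$ with $\wh\zeta\in C_c^\infty(\R^d\setminus\{0\})$ is then the convolution of $T_1$ with a Schwartz function, whence $\zeta*g=0$. Thus $\wh g$ is supported at the origin, and $\phi$ is a polynomial.

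This polynomial is positive, radial and of at most quadratic growth. So $S$ is a dilate of $G$, and $S=G$ by comparing second moments. But for $\xi\neq0$ Jensen's inequality gives $\wh G(\sqrt{\lambda_j}\xi)<\wh G(\xi)^{\lambda_j}$, so that $\wh S(\xi)<\wh G(\xi)$. This is a contradiction.
\end{proof}

\section{For small weights the extremizers are close to the generalized Gaussian}\label{smallsec}

\begin{thm}\label{small}
Let $d\geq1$ and $1<p<\infty$, and let $K$ and $\ell$ be given by (\ref{Kdef}). There is $\lambda_0=\lambda_0(d,p)>0$ such that, whenever $\lambda_1\leq\lambda_0$,
\begin{equation}\label{asym}
\delta(\lambda)=(K+O(\lambda_1))\sum_j\lambda_j^3 .
\end{equation}
Moreover $\I$ has a radially decreasing maximizer in $\F^n$, and for every such maximizer $(Q_1,\dots,Q_n)$ there are $\rho_j=1+O(\lambda_j)$ such that, uniformly for a.e.\ $x$,
\begin{equation}\label{shape}
\rho_j^d\,Q_j(\rho_jx)=G(x)\Bigl[1+\frac{\lambda_j}{4p}\bigl(d-2\ell|x|^2\bigr)+O(\lambda_1\lambda_j)\Bigr].
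\end{equation}
The same statements hold for the diagonal problem. In particular $\delta_n=Kn^{-2}+O(n^{-3})$.
\end{thm}

For a fixed law on the line, Bobkov and Marsiglietti \cite{BM2} expanded the R\'enyi entropy of the normalized sum in powers of $1/n$. For a symmetric law their first correction is a multiple of the fourth cumulant, and this is the effect behind (\ref{asym}). However, the maximizers vary with $\lambda$, and no uniform moment bound for them is given in advance. We therefore start with estimates that need no moments.

\begin{lem}\label{smooth}
There is $\eps=\eps(d,p)\in(0,\frac1{4\ell}]$ such that $|\wh f(\xi)|\leq(1+|\xi|^2)^{-\eps}$ for every radially decreasing $f\in\K$.

Moreover, let $\lambda_1$ be small enough, and let each of $F,H$ be a convolution of functions $D_{\lambda_i}f_i$, with $f_i\in\K$ radially decreasing and at most one index $i$ omitted. (The $f_i$ may differ for $F$ and $H$.) Then $F$ and $F*H^{p-1}$ have $C^6$ norm at most $C$.
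\end{lem}

\begin{proof}
Write $f=\int U_r\,d\pi(r)$ with $\pi$ a probability measure, and let $\pi_r=\pi((0,r])$. By H\"older's inequality, $\pi_r\leq\int_{|x|<r}f\leq Cr^{d(p-1)/p}$. The function $\wh{U_1}$ has a non-degenerate maximum at $0$, has modulus less than $1$ elsewhere, and is $O(1/|\xi|)$. Hence $|\wh{U_1}(\xi)|\leq(1+|\xi|^2)^{-c}$, and for every $r>0$
$$|\wh f(\xi)|\leq\pi_r+(1-\pi_r)(1+r^2|\xi|^2)^{-c}.$$
For large $|\xi|$ take $r=|\xi|^{-1/2}$. For the remaining $\xi$ take a fixed $r$ so small that $\pi_r\leq1/2$. This proves the first assertion.

Since $s^{-1}\log(1+s|\xi|^2)$ decreases in $s$, a set $E$ of indices with $\sum_{i\in E}\lambda_i\geq\frac1{10}$ satisfies
\begin{equation}\label{decay}
\prod_{i\in E}(1+\lambda_i|\xi|^2)^{-\eps}\leq(1+\lambda_1|\xi|^2)^{-\eps/(10\lambda_1)}\leq C(1+|\xi|)^{-d-10}
\end{equation}
for all small $\lambda_1$. So the convolution $F_E$ of the factors with $i\in E$ has $C^6$ norm at most $C$. As $F_E$ is radially decreasing, we also have
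$$\|\partial_1F_E\|_1=2\int_{\{x_1=0\}}F_E=\frac1\pi\int_\R\wh{F_E}(se_1)\,ds\leq C .$$
If $\lambda_1\leq\frac1{20}$, the indices occurring in $F$ can be split into six such sets. Putting at most one derivative on each, we get $\|\nabla^rF\|_1\leq C$ for $r\leq6$. Since $H\leq C$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{small}]
Let $(Q_1,\dots,Q_n)$ be any radially decreasing maximizer over $\K$, in either problem. By Lemma \ref{exist} one exists, and every maximizer over $\F$ is a maximizer over $\K$. We use the notation of Section \ref{variation} and take $\lambda_1$ small. By Lemma \ref{smooth}, the even function $r\mapsto w_j(re_1)$ satisfies
\begin{equation}\label{taylor}
\frac d{dr}w_j(re_1)=-2A_jr+4B_jr^3+O(|r|^5),\qquad |A_j|+|B_j|\leq C.
\end{equation}

\begin{cla}
If $\lambda_1$ is small enough, then $A_j\geq c$ for all $j$.
\end{cla}

\begin{proof}
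Write $S^{p-1}$ as a superposition of indicators of balls, and use the divergence theorem on each ball. This gives
\begin{equation}\label{Aj}
2dA_j=-\int S^{p-1}\Delta T_j=(p-1)\int_{\{S>0\}}S^{p-2}|\nabla S||\nabla T_j| .
\end{equation}
Suppose that $A_j\to0$ along a sequence of maximizers and indices with $\lambda_1\to0$. By Lemma \ref{smooth} we may assume that $S\to S_\infty$ and $T_j\to T_\infty$, in $C^1_{\rm loc}$ and weakly in $L^2$. By Lemma \ref{crude},
$$T_j(0)\geq S(0)\geq\Bigl(\int S^p\Bigr)^m\geq M^m.$$
The limits are integrable and positive at $0$, so neither is constant.

The first inequality in (\ref{decay}) gives $|\wh{T_\infty}(\xi)|\leq e^{-\eps|\xi|^2/10}$. Thus $T_\infty$ is real analytic, and $\nabla T_\infty\neq0$ almost everywhere. Also $\nabla S_\infty\neq0$ on a non-empty open subset of $\{S_\infty>0\}$. Fatou's lemma in (\ref{Aj}) now gives $\liminf A_j>0$, a contradiction.
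\end{proof}

Put $s_j=\lambda_jB_j/A_j$, so that $s_j=O(\lambda_j)$.

\begin{cla}\label{profile}
We have $Q_j\in\F$ and $\rho_j^dQ_j(\rho_jx)=G(x)(1+g_j(x))$, where $\rho_j=1+O(\lambda_j)$ and, uniformly for $|x|<1$,
\begin{equation}\label{gj}
g_j(x)=-ms_j\Bigl(|x|^2-\frac k\ell\Bigr)+O(\lambda_j^2).
\end{equation}
In particular $\|Q_j-G\|_1=O(\lambda_j)$.
\end{cla}

\begin{proof}
The function
$$u(t)=\frac{w_j(0)-w_j(\sqrt{\lambda_jt}\,e_1)}{A_j\lambda_j},\qquad t\geq0,$$
is non-decreasing, and $u(t)\leq Ct$ by the $C^2$ bound on $w_j$. By (\ref{taylor}),
\begin{equation}\label{uprime}
u'(t)=1-2s_jt+O(\lambda_j^2t^2).
\end{equation}
Hence $u'\geq1/2$ on $[0,c/\lambda_j]$, and $w_j$ attains its maximum only at the origin. This excludes $b_j=0$ in (\ref{EL}). So $Q_j\in\F$, and
$$Q_j(x)=\beta\bigl(\tau-u(|x|^2)\bigr)_+^m\quad\text{for some }\beta,\tau>0.$$
Now $Q_j(0)\geq M^m$, and $Q_j\geq2^{-m}Q_j(0)$ where $|x|^2\leq\tau/(2C)$. Since $\int Q_j=1$, it follows that $\tau\leq C$. For small $\lambda_1$ we therefore have $\tau=u(\rho_j^2)$ with $0<\rho_j^2\leq2\tau\leq C$.

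Integrating (\ref{uprime}), we get for $0\leq t\leq1$
$$u(\rho_j^2)-u(\rho_j^2t)=\rho_j^2(1-t)\bigl[1-s_j\rho_j^2(1+t)+O(\lambda_j^2)\bigr].$$
Raising this to the power $m$ and normalizing gives (\ref{gj}), with $s_j\rho_j^2$ in place of $s_j$. The constraint $\int Q_j^p=M$ reads
\begin{equation}\label{rho}
\rho_j^{2k/m}=M^{-1}\int G^p(1+g_j)^p .
\end{equation}
Hence $\rho_j=1+O(\lambda_j)$, and (\ref{gj}) follows. The last assertion holds because $G$ is a compactly supported $W^{1,1}$ function.
\end{proof}

\begin{cla}\label{moments}
With $\Gamma=\dfrac{m(m+1)k(k+1)}{\ell^2(\ell+1)^2(\ell+2)}$, we have
$$\int|x|^2(Q_j-G)=\Gamma s_j^2+O(\lambda_j^3),\qquad\int|x|^4(Q_j-G)=2\Gamma s_j+O(\lambda_j^2).$$
\end{cla}

\begin{proof}
Write $g,s,\rho$ for $g_j,s_j,\rho_j$, and $t=|x|^2$. Let $\E$ and $\E_*$ denote integration against $G$ and $G^p/M$. Under these, $t$ is Beta$(k,m+1)$ and Beta$(k,m+2)$ respectively. Put $z=\E[tg]/\E t$. Since $\E g=0$, we have the exact identity
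$$p\,\E_*g=p\,\frac{\E[(1-t)g]}{\E[1-t]}=-\frac km z.$$
Expanding the logarithm of (\ref{rho}), we obtain
$$\log\rho^2=-z+\frac p{2k}\E_*g^2-\frac k{2m}z^2+O(\lambda_j^3).$$
By (\ref{gj}) and the moments of the Beta distribution,
\begin{gather*}
z=-\frac{m(m+1)s}{\ell(\ell+1)}+O(\lambda_j^2),\qquad\frac{\E[t^2g]}{\E t^2}=-\frac{2m(m+1)s}{\ell(\ell+2)}+O(\lambda_j^2),\\
\E_*g^2=\frac{km^2s^2}{(\ell+1)^2}\Bigl(\frac{m+2}{\ell+2}+\frac k{\ell^2}\Bigr)+O(\lambda_j^3).
\end{gather*}
Now $\int|x|^{2i}Q_j=\rho^{2i}\E[t^i(1+g)]$. For $i=1$ the terms linear in $z$ cancel, and
\begin{align*}
\log\frac{\int|x|^2Q_j}{\E t}&=\frac p{2k}\E_*g^2-\frac{\ell-1}{2m}z^2+O(\lambda_j^3)\\
&=\frac{m(m+1)(k+1)}{\ell(\ell+1)^2(\ell+2)}s^2+O(\lambda_j^3).
\end{align*}
For $i=2$,
$$\log\frac{\int|x|^4Q_j}{\E t^2}=-2z+\frac{\E[t^2g]}{\E t^2}+O(\lambda_j^2)=\frac{2m(m+1)s}{\ell(\ell+1)(\ell+2)}+O(\lambda_j^2).$$
It remains to insert $\E t=k/\ell$ and $\E t^2=k(k+1)/(\ell(\ell+1))$.
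\end{proof}

Let $\gamma(x)=(\ell/\pi)^ke^{-\ell|x|^2}$, the Gaussian density with the same covariance as $G$. Put $I_0=\int\gamma^p$ and $\kappa=\ell/(m+1)$. Then $\gamma*\gamma^{p-1}=I_0e^{-\kappa|x|^2}$.

\begin{cla}\label{clt}
Let $F,H$ be as in Lemma \ref{smooth}, with each $f_i$ equal to $Q_i$ or to $G$. Then for all $y\in\R^d$
$$(F*H^{p-1})(y)=I-A|y|^2+B|y|^4+O(|y|^6),$$
where the constants $I$, $A$, $B$ differ from $I_0$, $I_0\kappa$, $I_0\kappa^2/2$ by $O(\lambda_1)$.
\end{cla}

\begin{proof}
By Lemma \ref{smooth} and radial symmetry, it suffices to show that the derivatives of order $r\leq4$ of $F*H^{p-1}-\gamma*\gamma^{p-1}$ are $O(\lambda_1)$. By Claim \ref{profile} the $f_i$ are supported in a fixed ball and have second moment $k/\ell+O(\lambda_i)$. Hence
$$|\wh{f_i}(\sqrt{\lambda_i}\xi)-\wh\gamma(\sqrt{\lambda_i}\xi)|\leq C\lambda_i^2(1+|\xi|)^4 .$$
For an omitted index we use $|1-\wh\gamma(\sqrt{\lambda_i}\xi)|\leq C\lambda_1|\xi|^2$. Replace the factors of $\wh F$ one at a time by those of $\wh\gamma(\xi)=\prod_i\wh\gamma(\sqrt{\lambda_i}\xi)$. Since $\eps\leq\frac1{4\ell}$, at each step the product of the other factors is bounded by (\ref{decay}). Thus $|\wh F-\wh\gamma|\leq C\lambda_1(1+|\xi|)^{-d-6}$, and
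$$\|\nabla^r(F-\gamma)\|_\infty\leq C\lambda_1\qquad(r\leq4).$$
The same holds for $H$.

As $H$ is bounded and radially decreasing, Hoeffding's inequality gives $H\leq Ce^{-c|x|^2}$, so $\int H^{p-1}\leq C$. Also
$$|H^{p-1}-\gamma^{p-1}|\leq C(1+\gamma^{p-2})|H-\gamma|.$$
For $p\geq2$ this is the mean value theorem, and for $p<2$ it follows from $|v^{p-1}-1|\leq|v-1|$, $v\geq0$. The derivatives in question are therefore at most
$$C\lambda_1\int H^{p-1}+C\lambda_1\int|\nabla^r\gamma|(1+\gamma^{p-2})\leq C\lambda_1$$
at the origin, which is the only point where they are needed.
\end{proof}

Taking $F=T_j$ and $H=S$ in Claim \ref{clt}, we find
\begin{equation}\label{sj}
s_j=\lambda_j\bigl(\kappa/2+O(\lambda_1)\bigr).
\end{equation}
Since $m\kappa=\ell/p$, Claim \ref{profile} now gives (\ref{shape}).

To prove (\ref{asym}) we use Lindeberg's replacement method. Let $S_G$ be the density of $\sum\sqrt{\lambda_j}Z_j$. By convexity,
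\begin{equation}\label{sandwich}
p\int S_G^{p-1}(S-S_G)\leq\Lambda-\I(G,\dots,G)\leq p\int S^{p-1}(S-S_G).
\end{equation}
Write $S-S_G=\sum_jD_{\lambda_j}(Q_j-G)*F_j$, where $F_j$ is the convolution of the $D_{\lambda_i}Q_i$ with $i<j$ and the $D_{\lambda_i}G$ with $i>j$. Let $H$ be $S$ or $S_G$. We use $\int(Q_j-G)=0$, Claims \ref{profile}--\ref{clt} and (\ref{sj}). The remainder in Claim \ref{clt} contributes $O(\lambda_j^3\|Q_j-G\|_1)=O(\lambda_j^4)$ to the $j$-th term, and so
\begin{align*}
\int H^{p-1}(S-S_G)&=\sum_j\int(Q_j-G)(x)\,(F_j*H^{p-1})(\sqrt{\lambda_j}x)\,dx\\
&=\sum_j\Bigl(-I_0\kappa\Gamma\lambda_js_j^2+I_0\kappa^2\Gamma\lambda_j^2s_j+O(\lambda_1\lambda_j^3)\Bigr)\\
&=\Bigl(\tfrac14I_0\Gamma\kappa^3+O(\lambda_1)\Bigr)\sum_j\lambda_j^3 .
\end{align*}
Thus the two sides of (\ref{sandwich}) have the same expansion. By Claim \ref{clt} we also have $\I(G,\dots,G)=(S_G*S_G^{p-1})(0)=I_0+O(\lambda_1)$. Now (\ref{deltaI}) gives (\ref{asym}), with the constant
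$$\frac{mp\,\Gamma\kappa^3}4=\frac{m\,k(k+1)\,\ell}{4(m+1)(\ell+1)^2(\ell+2)}=K.$$
\end{proof}

\section{The order of the deficit for all weights}\label{ordersec}

\begin{thm}\label{order}
Let $d\geq1$ and $1<p<\infty$. There are $c,C>0$, depending only on $d$ and $p$, such that every weight vector satisfies
$$c\,(1-\lambda_1)\sum_j\lambda_j^3\leq\delta(\lambda)\leq C\,(1-\lambda_1)\sum_j\lambda_j^3 .$$
\end{thm}

We first treat the case of one dominant summand. It is governed by
$$J(f)=\int\nabla f\cdot\nabla(f^{p-1}).$$
Up to normalization this is the R\'enyi-Fisher information, whose minimization at fixed entropy is studied in \cite{WY}. We only need that $G$ is not a minimizer, which we check directly.

\begin{lem}\label{dominant}
If $\lambda_1$ is close enough to $1$, depending only on $d$ and $p$, then $\delta(\lambda)\geq c(1-\lambda_1)$.
\end{lem}

\begin{proof}
Let $\psi$ be smooth, radial and compactly supported in the open unit ball, with $\int\psi=0$. For small $s$ let $f_s$ be the dilate of $G+s\psi$ that lies in $\F$. By scaling,
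$$J(f_s)=J(G+s\psi)\Bigl(M\Big/\int(G+s\psi)^p\Bigr)^{1+m/k}.$$
So the derivative of $\log J(f_s)$ at $s=0$ is $-\int\psi\,\Theta$, where
$$\Theta=\frac{\Delta(G^{p-1})+(p-1)G^{p-2}\Delta G}{J(G)}+\Bigl(1+\frac mk\Bigr)\frac pMG^{p-1}.$$
With $v=1-|x|^2$, the first term has the form $c_0+c_1/v$ and the second is a positive multiple of $v$. Hence $\Theta$ is not constant, and we can choose $\psi$ and $s$ so that $f=f_s$ satisfies $J(f)<J(G)$. Note that $f\in W^{1,1}$ and that $f^{p-1}$ is Lipschitz.

Consider any sequence of weight vectors with $\lambda_1\to1$. Let $\mu$ be the law of $\sum_{j\geq2}\sqrt{\lambda_j/\lambda_1}Z_j$. It is centered, its covariance matrix is $2\eta$ times the identity with $\eta=(1-\lambda_1)/(4\ell\lambda_1)$, and its fourth moment is $O(\eta^2)$. So if $g$ is bounded and is $C^2$ near $x$, then
\begin{equation}\label{heat}
(g*\mu)(x)=g(x)+\eta\Delta g(x)+o(\eta).
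\end{equation}
The function $V=f*f^{p-1}$ is $C^2$, and $\Delta V(0)=-J(f)$. By convexity and (\ref{heat}),
$$\int(f*\mu)^p\geq M+p\bigl((V*\mu)(0)-V(0)\bigr)=M-p\eta J(f)+o(\eta).$$
On the other hand, $\eta^{-1}\bigl(G^p*\mu-(G*\mu)^p\bigr)$ is non-negative by Jensen's inequality. By (\ref{heat}) it tends to $p\nabla G\cdot\nabla(G^{p-1})$ at each point of the open unit ball. Fatou's lemma gives
$$\int(G*\mu)^p\leq M-p\eta J(G)+o(\eta).$$
Using the competitor $(f,G,\dots,G)$ in (\ref{deltaI}), we conclude that
$$\liminf\frac{\delta(\lambda)}\eta\geq\frac{mp}M\bigl(J(G)-J(f)\bigr)>0.$$
The sequence was arbitrary, so the lemma follows.
\end{proof}

\begin{lem}\label{middle}
For each $\sigma\in(0,1/2)$, the infimum of $\delta(\lambda)$ over all weight vectors, of any length, with $\sigma\leq\lambda_1\leq1-\sigma$ is positive.
\end{lem}

\begin{proof}
Suppose that $\delta(\lambda^{(r)})\to0$ along a sequence of such vectors, extended by zeros. We may assume that $\lambda_j^{(r)}\to\lambda_j$ for each $j$. Put $\tau=1-\sum\lambda_j\geq0$, and fix $j$ with $\lambda_j>0$.

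We have $\lambda_i^{(r)}\leq1/i$, and $\log\wh G(\xi)=-|\xi|^2/(4\ell)+O(|\xi|^4)$ near $0$. Taking characteristic functions, we see that $\sum_{i\neq j}(\lambda_i^{(r)})^{1/2}Z_i$ converges in law to
$$\sum_{i\neq j}\sqrt{\lambda_i}Z_i+\sqrt\tau\,Y,$$
where $Y$ is independent of the $Z_i$ and has density $\gamma$. Since $\lambda_j<1$, this limit has a bounded even density $T_j$.

If probability measures $\mu_r$ converge weakly to $\mu$ and $f_r\to f$ in $L^p$, then $f_r*\mu_r\to f*\mu$ in $L^p$. This follows from Skorokhod's representation and the continuity of translations. Hence Lemma \ref{exist}, (\ref{deltaI}) and $\delta(\lambda^{(r)})\to0$ imply
$$\|D_{\lambda_j}f*T_j\|_p\leq\|D_{\lambda_j}G*T_j\|_p\quad\text{for all }f\in\K.$$
Let $S=D_{\lambda_j}G*T_j$, which does not depend on $j$. By Proposition \ref{ELprop} and the comment after it, $w_j=T_j*S^{p-1}$ has the form $a+b|x|^2$ on $\{|x|^2<\lambda_j\}$ for every $j$ with $\lambda_j>0$.

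If $\tau=0$, then $\lambda_2>0$, and this contradicts Proposition \ref{key}. If $\tau>0$, then $w_1$ is the convolution of a Gaussian with a bounded function. So it is real analytic, and equals $a+b|x|^2$ on all of $\R^d$. This is impossible, as $w_1$ is positive and tends to zero at infinity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{order}]
Choose $\sigma=\sigma(d,p)>0$ small. For $\lambda_1\leq\sigma$ both bounds follow from Theorem \ref{small}. For $\lambda_1\geq\sigma$ we have $\sigma^3\leq\sum\lambda_j^3\leq1$. The upper bound then follows from Lemma \ref{crude}, and the lower bound from Lemmas \ref{dominant} and \ref{middle}.
\end{proof}

\section{Remarks}\label{remarks}

For $1<p<\infty$, Conjecture \ref{conj} cannot be repaired by replacing $G$ with another density. In fact, a given $f\in\F$ solves the diagonal problem for at most finitely many $n$. Otherwise its symmetric decreasing rearrangement would also solve it for infinitely many $n$. By (\ref{shape}) this rearrangement would equal $G$, contrary to Theorem \ref{fails}.

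Conjecture IV.4 of \cite{WM} predicts that the best constant in $N_p(X_1+X_2)\geq c\,(N_p(X_1)+N_p(X_2))$ is the one given by $Z_1$ and $Z_2$. Since $\delta_2>0$, this is also false in every dimension, for every finite $p>d/(d+2)$ other than $1$.

In the case $d=1$, $p=2$ considered in \cite{JLPP}, Theorem \ref{small} gives $\delta_n=\frac5{1176}n^{-2}+O(n^{-3})$. The radially decreasing extremizers, rescaled to $[-1,1]$, are proportional to
$$(1-x^2)\Bigl(1-\frac{5x^2}{8n}+O(n^{-2})\Bigr).$$

We have not identified the extremizers exactly for any fixed $n$. The constants $\lambda_0$ in Theorem \ref{small} and $c$ in Theorem \ref{order} come from compactness arguments and are not explicit. For $p<1$ we have shown only that the deficit is positive.

\begin{thebibliography}{JLPP}

\bibitem[BC]{BC} S. G. Bobkov and G. P. Chistyakov, \emph{Entropy power inequality for the R\'enyi entropy}, IEEE Trans. Inform. Theory \textbf{61} (2015).

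\bibitem[BM1]{BM1} S. G. Bobkov and A. Marsiglietti, \emph{Variants of the entropy power inequality}, IEEE Trans. Inform. Theory \textbf{63} (2017).

\bibitem[BM2]{BM2} S. G. Bobkov and A. Marsiglietti, \emph{Asymptotic behavior of R\'enyi entropy in the central limit theorem}, arXiv:1802.10212.

\bibitem[CHV]{CHV} J. Costa, A. Hero and C. Vignat, \emph{On solutions to multivariate maximum $\alpha$-entropy problems}, Lecture Notes in Comput. Sci. \textbf{2683} (2003).

\bibitem[JLPP]{JLPP} B. Jaye, G. V. Livshyts, G. Paouris and P. Pivovarov, \emph{Remarks on the R\'enyi entropy of a sum of IID random variables}, arXiv:1904.08038.

\bibitem[JL]{JL} T. Ju\v{s}kevi\v{c}ius and J. D. Lee, \emph{Small ball probabilities, maximum density and rearrangements}, arXiv:1503.09190.

\bibitem[Ki]{Ki} J. F. C. Kingman, \emph{Random walks with spherical symmetry}, Acta Math. \textbf{109} (1963).

\bibitem[Li]{Li} J. Li, \emph{R\'enyi entropy power inequality and a reverse}, Studia Math. \textbf{242} (2018).

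\bibitem[LYZ]{LYZ} E. Lutwak, D. Yang and G. Zhang, \emph{Moment-entropy inequalities for a random vector}, IEEE Trans. Inform. Theory \textbf{53} (2007).

\bibitem[MMX]{MMX} M. Madiman, J. Melbourne and P. Xu, \emph{Rogozin's convolution inequality for locally compact groups}, arXiv:1705.00642.

\bibitem[RS]{RS} E. Ram and I. Sason, \emph{On R\'enyi entropy power inequalities}, IEEE Trans. Inform. Theory \textbf{62} (2016).

\bibitem[WM]{WM} L. Wang and M. Madiman, \emph{Beyond the entropy power inequality, via rearrangements}, IEEE Trans. Inform. Theory \textbf{60} (2014); arXiv:1307.6018.

\bibitem[Wa]{Wa} G. N. Watson, \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed., Cambridge University Press, 1944.

\bibitem[WL]{WL} H. Wu and Y. Li, \emph{Dimension-uniform sharpness in R\'enyi entropy power inequalities}, arXiv:2612.24538.

\bibitem[WY]{WY} H. Wu and L. Yu, \emph{Entropic isoperimetric and Cram\'er--Rao inequalities for R\'enyi--Fisher information}, arXiv:2504.01837.

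\end{thebibliography}

\end{document}
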